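# Gradient Descent on the CoMP Objective Aligns Cell Types Long Before It Mixes Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Mixture of Posteriors (CoMP) integrates datasets by penalising dependence between a representation and a condition variable. When cell type proportions differ between conditions, independence can be reached only by confusing cell types. We ask whether gradient descent on the CoMP objective actually does this. We study the gradient flow on Gaussian posterior means, with any number of conditions and finite batches. If the types are initially separated by twice their diameter, the flow aligns the conditions within each type and keeps the types apart, whatever the proportions and without using labels. This lasts for a time that is nearly exponential in the squared separation, provided batches rarely miss a type, and we show that both restrictions are needed. For a wide range of penalty weights it lasts forever, although every global minimiser confuses the types. The main tool is a dimension-free maximum principle for the CoMP flow, which we derive from a Bernstein inequality for scores of Gaussian mixtures.

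## 1 Introduction

A common way to remove batch effects from 'omics data is to learn a representation $z$ that is independent of the condition $c$ under which a cell was measured. Foster et al. (2022) do this by adding the CoMP penalty to a conditional VAE. The penalty compares mixtures of variational posteriors within a training batch, and it bounds a sum of KL divergences from above.

Independence is the wrong target when the conditions contain cell types in different proportions. If a type makes up three quarters of one condition and one quarter of another, a representation that reveals the type also reveals something about the condition. Foster et al. raise this risk of *over-correction* in their discussion. In their experiments CoMP nevertheless matches cell types well.

Their Appendix D contains a separate observation: CoMP gradients are self-normalised, so a cell far from all other conditions still feels a strong pull. One might expect this to make over-correction worse. This leads to the question studied here.

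*When the proportions differ, what does gradient descent on the CoMP objective align?*

We show that it aligns the conditions *given the cell type*. Let $n$ be the number of cells and $\sigma$ the posterior standard deviation. Suppose each type, batch effects included, has diameter at most $\Delta$, and that different types are $2\Delta$ apart. Put $R=\Delta/(\sigma\log n)$. With full batches and $R$ above an absolute constant, descent on the penalty reduces the within-type mismatch at rate $1/t$, and no cell leaves its type before time $\exp(R^2/(C\log^4R))$ (Theorem 5). For fixed $n$, the exponent is optimal up to the logarithmic factor.

It is easy to see that the forces between types are small at initialisation. The difficulty is to show that they stay small. Cells of the same condition repel each other, so a cluster could push cells outwards until they form a bridge to another type. Theorem 3 rules this out for every initial configuration, with no dependence on the dimension, the batch size or the diameter of the data.

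Our results concern free posterior means and a frozen decoder. They do not cover joint training of neural networks. All proofs are in the appendices. Throughout, $C$ denotes a large absolute constant whose value may change between occurrences.

## 2 Background

### 2.1 The CoMP penalty

Cell $i\in\{1,\dots,n\}$ has condition $c_i$ and posterior $N(m_i,\sigma^2I_d)$, with density $\phi_i$. There are at least two conditions. The scale $\sigma$ is fixed, as it is in the CoMP experiments of Foster et al. (2022).

A batch $S$ is a random set of $B$ cells that contains every condition. We assume that each cell is included with probability $B/n$, and that the law of $S$ is unchanged by relabelling cells within a condition. Stratified batches and the full batch $B=n$ are examples. Let $B_c$ be the number of cells of condition $c$ in $S$, and put

$$P_c=\frac1B\sum_{i\in S,\ c_i=c}\phi_i,\qquad Q_c=\frac1B\sum_{i\in S,\ c_i\ne c}\phi_i .$$

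The expected CoMP penalty is

$$\mathcal P(m)=\mathbb E_S\sum_c\int P_c\log\frac{P_c/B_c}{Q_c/(B-B_c)}\,dz .$$

We also use the corresponding Fisher divergence, scaled to have units of squared length:

$$J(m)=\sigma^4\,\mathbb E_S\sum_c\int P_c\,|\nabla\log P_c-\nabla\log Q_c|^2\,dz .$$

### 2.2 Gradient flow

Let $a_1,\dots,a_n$ be the uncorrected embeddings, with mean $\bar a$ and variance $V=\frac1n\sum_i|a_i-\bar a|^2$. For $\lambda\ge0$ we study

$$\mathcal L(m)=\sigma^2\mathcal P(m)+\frac\lambda{2n}\sum_i|m_i-a_i|^2,\qquad \dot m_i=-n\nabla_i\mathcal L(m),\qquad m_i(0)=a_i. \tag{1}$$

Since $\mathcal L$ is smooth and non-negative, the flow exists for all time.

The case $\lambda=0$ is descent on the penalty alone. For $\lambda>0$, take a frozen decoder $N(U_cz+\mathbf b_c,\varsigma^2I)$ with $U_c^\top U_c=I$, a standard Gaussian prior with weight $\beta$, and penalty weight $\gamma$. Completing the square shows that $\mathcal L$ is the negative of the complete CoMP objective, up to scaling and an additive constant. Here $\lambda=\sigma^2(\varsigma^{-2}+\beta)/\gamma$, and $a$ is the optimum without the penalty.

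Stopping early and weakening the penalty play the same role in our results. We combine them in the *horizon* of a run of length $T$, and define a slowly growing function of it:

$$\tau=\min(T,1/\lambda),\qquad \ell(\tau)=\sqrt{\log(\tau+16)}\;\big(\log\log(\tau+16)\big)^2 .$$

## 3 The constraint $z\perp c$ under unequal proportions

Suppose each cell has an unobserved type. We begin with two simple facts which suggest that CoMP should over-correct. The first adapts the lower bound of Zhao et al. (2019).

**Proposition 1.** *Suppose there are two conditions, whose type proportions differ by $\delta$ in total variation. For any rule that predicts the type from $z$, the error rates under the two conditions satisfy*

$$\mathrm{err}_0+\mathrm{err}_1\ \ge\ \delta-\sqrt{\mathcal P(m)/2}.$$

*At a global minimiser of $\mathcal L$, the right side is at least $\delta-\sqrt{\lambda V}/(2\sigma)$.*

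The second says that a long enough horizon always makes the penalty small.

**Proposition 2.** *For every initial configuration and every $T>0$,*

$$\frac1T\int_0^TJ\,dt\le\frac V\tau,\qquad \frac1T\int_0^T\mathcal P\,dt\le\frac{Ce^{5nV/\sigma^2}}\tau .$$

In particular, the penalty has no spurious stationary points, and descent on it eventually confuses the types. The constants in the two bounds are very different, however. The next section describes the flow between these two time scales.

## 4 Theory

### 4.1 A maximum principle for CoMP

The CoMP flow does not preserve the convex hull of the embeddings. For example, place one condition at $\{-1,0\}$ and the other at $\{0,0\}$. By Lemma 8, the first condition's cell at $0$ moves to the right. Our first theorem shows that such excursions stay on the scale of $\sigma$, up to logarithms.

**Theorem 3.** *For every initial configuration, every cell $i$ and every $t\le T$,*

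$$\operatorname{dist}\big(m_i(t),\operatorname{conv}\{a_1,\dots,a_n\}\big)\le C\sigma\,\ell(\tau)\log n .$$

The proof is in Appendices B and C. It shows that exponential moments of the embeddings are almost non-increasing. The main step is an inequality for arbitrary pairs of Gaussian mixtures: stretching all the means along a slowly growing exponential can reduce the KL divergence only at an extremely small rate (Lemma 10).

### 4.2 Alignment within cell types

**Assumption 4.** There are at least two types, and each occurs under at least two conditions. Let $H_k$ be the convex hull of the $a_i$ of type $k$. Each $H_k$ has diameter at most $\Delta$, and different hulls are at distance at least $2\Delta$.

The proportions are otherwise unrestricted. Batch effects may be non-linear, specific to each type, and much larger than $\sigma$. Write $D$ for the diameter of $\{a_1,\dots,a_n\}$.

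Call a batch *incomplete* if some type appears in it under exactly one condition. Let $\kappa$ be the probability of this event, so that $\kappa=0$ for the full batch.

We compare CoMP with an oracle that knows the types. Let $P_{c,k}$ and $Q_{c,k}$ be the sums $P_c$ and $Q_c$ restricted to type $k$. Summing over pairs with $P_{c,k}\ne0$, define

$$\mathcal P^\circ=\mathbb E_S\,\mathbf 1_{\text{complete}}\sum_{c,k}\int P_{c,k}\log\frac{P_{c,k}}{Q_{c,k}},\qquad J^\circ=\sigma^4\,\mathbb E_S\,\mathbf 1_{\text{complete}}\sum_{c,k}\int P_{c,k}\Big|\nabla\log\frac{P_{c,k}}{Q_{c,k}}\Big|^2 .$$

Up to a constant, $\mathcal P^\circ$ is CoMP applied to each type separately. For the full batch, $J^\circ=0$ exactly when $z$ and $c$ are independent given the type. We also use a more concrete measure of mixing,

$$\mathrm{NN}(m)=\frac1n\sum_i\ \min_{j:\,c_j\ne c_i}|m_i-m_j|^2 .$$

**Theorem 5.** *Suppose Assumption 4 holds, and that*

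$$\Delta\ge C\sigma\,\ell(\tau)\log n,\qquad \kappa\le\frac{\sigma}{CnD(\tau+16)}. \tag{2}$$

*(a) For all $t\le T$, every cell of type $k$ is within $\Delta/8$ of $H_k$. Consequently, each cell's nearest neighbour from another condition has the same type, and the type can be predicted from $z$ with error at most $ne^{-\Delta^2/(3\sigma^2)}$ under each condition.*

*(b) The conditions align within types:*

$$\frac1T\int_0^TJ^\circ\,dt\le\frac{\Delta^2}\tau,\qquad \frac1T\int_0^T\mathrm{NN}\,dt\le\frac{3\Delta^2}\tau+C\sigma^2\log B .$$

The proof is in Appendix D. It also shows that the CoMP gradient stays close to the oracle gradient throughout the run. Since $\tau\le1/\lambda$, the theorem can hold for all $T$ at once.

**Corollary 6.** *Suppose Assumption 4 holds with two conditions and full batches. Let $R=\Delta/(\sigma\log n)$ exceed a sufficiently large absolute constant, and let*

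$$\exp\Big(-\frac{R^2}{C\log^4R}\Big)\ \le\ \lambda\ \le\ \frac{\sigma^2\delta^2}V .$$

*Then the conclusions of Theorem 5 hold for every $T$, whereas $\mathrm{err}_0+\mathrm{err}_1\ge\delta/2$ for every prediction rule at every global minimiser of $\mathcal L$.*

In this range, finding the global optimum of the CoMP objective would lose cell type information that gradient descent keeps.

### 4.3 Sharpness

Condition (2) limits the horizon in two ways, and neither limit can be removed. For the first we use the following *eight-cell example* on the line. One type sits at $0$, with three cells of condition $0$ and one of condition $1$. The other sits at $2\Delta$, with these counts reversed.

**Proposition 7.** *Suppose Assumption 4 holds and that conclusion (a) of Theorem 5 holds on $[0,T]$.*

*(i) In the eight-cell example with full batches and $\Delta\ge C\sigma$, we have $\tau\le Ce^{40\Delta^2/\sigma^2}$.*

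*(ii) For any dataset with $\Delta^2\ge C\sigma^2B\log B$, we have $\kappa\tau\le BV/\Delta^2$.*

Thus the logarithm of the longest safe horizon in the example has order $\Delta^2/\sigma^2$, up to a factor $\log^4(\Delta/\sigma)$. With incomplete batches, the horizon cannot exceed a multiple of $1/\kappa$.

### 4.4 The batch size in practice

Suppose there are two conditions, and that a batch takes $B_c$ cells uniformly from condition $c$. If type $k$ has proportion $p_{k|c}$ in that condition, then

$$\kappa\le\sum_{k,c}e^{-B_c\,p_{k|c}} .$$

The second part of (2) therefore holds once the expected count of every type, under each condition, exceeds $\log(Cn^2D(\tau+16)/\sigma)$. Foster et al. (2022) favour large batches because they tighten the KL bound. Theorem 5 gives a second reason: the guaranteed horizon grows exponentially with $B$ until it reaches the limit set by the separation.

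## 5 Examples

### 5.1 Batch effects and differences in proportion

Compare the eight-cell example with a pure batch effect, in which four cells of condition $0$ sit at $0$ and four of condition $1$ sit at $2\Delta$. Take $\lambda=0$ and full batches.

For the pure batch effect, the two groups remain point masses. If their gap is $y$, then $\sigma^2\mathcal P=y^2/2$, and (1) gives $y(t)=2\Delta e^{-4t}$. In the eight-cell example, most of the same gap survives for a time nearly exponential in $\Delta^2/\sigma^2$.

A squared MMD penalty on $z$ does not make this distinction at initialisation. Its force on a cell is linear in the difference of the two latent distributions. In the eight-cell example that difference is exactly half of its value for the pure batch effect. For every differentiable kernel, the initial forces are therefore smaller only by a factor of two.

### 5.2 Four conditions

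Place conditions $1,2$ at $0$ and conditions $3,4$ at $2\Delta$, and suppose that the gap is purely technical. Theorem 5 applies to the two clusters as if they were cell types. This batch effect therefore also survives for a nearly exponential time.

The cause is that CoMP compares each condition with the pool of all the others. A cell stops feeling a long-range pull once *any* other condition is nearby. The strong gradients described by Foster et al. (2022) for two conditions need not be present with four.

## 6 Discussion & Related Work

**Data integration.** The conflict between invariance and unequal proportions is well known (Zhao et al., 2019). Existing remedies relax the divergence (Wu et al., 2019), align supports (Tong et al., 2022), match mutual nearest neighbours (Haghverdi et al., 2018), or use type labels (McCarter, 2026). Theorem 5 shows that, under separation, descent on the unmodified CoMP objective already gives within-type alignment. We are not aware of an earlier guarantee for CoMP trajectories.

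**Self-normalised gradients.** Scores are known to be insensitive to the weights of separated components (Wenliang & Kanagawa, 2020). The attraction and repulsion in CoMP resemble those of drifting models (Deng et al., 2026), for which Balasubramanian (2026) gives finite-particle rates. Closest to our setting, Gretton et al. (2026) calculate an exponentially small drifting velocity for two atoms with mismatched weights. For generative modelling this is a failure mode, whereas for integration it is desirable. Their calculation concerns one configuration at one instant. Theorem 5 controls whole trajectories, for arbitrary clusters that undergo large internal motion.

**Confinement and metastability.** For purely attractive dynamics such as blurring mean shift, the convex hull shrinks exactly (Cheng, 1995). Exponentially long metastability is known for attractive self-attention dynamics (Geshkovski et al., 2024).

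For gradient EM with a single Gaussian target, Xu et al. (2024) note that individual means can move outwards. They control them through $\sum_i|m_i|^2$, using a special case of identity (4) below. That identity is a form of the de Bruijn identity for relative entropy (Lyu, 2009; Verdú, 2010). Applied to a CoMP cluster of diameter $\Delta$, this method confines cells to radius $\sqrt n\,\Delta$. Theorem 3 replaces the factor $\sqrt n$ by an additive logarithmic term, which is what permits the constant separation ratio in Assumption 4.

**Inequalities for Gaussian mixtures.** Aishwarya & Li (2025) show that contracting the means cannot increase the entropy of a Gaussian mixture. Lemma 10 is an approximate counterpart for relative entropy, along one family of deformations. Bounds on derivatives of Gaussian mixtures with logarithmic losses appear in Jiang & Zhang (2009). Our proof combines the classical interpolation proof of Bernstein's inequality (see Boas, 1954) with a product of sinc functions in the manner of Ingham (1934). We stop the contour where the two scores first differ substantially, which avoids any bound on the supports or weights of the mixtures.

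**Limitations.** We analyse the expected gradient in continuous time, and our absolute constants are large. The types must be separated in the uncorrected embedding. We do not bound the loss of variation *within* a type. We also do not know whether the factors $\log n$ and $(\log\log\tau)^2$ in Theorem 3 are needed.

**Conclusion.** The CoMP penalty targets marginal independence, and its gradient flow eventually gets there. For separated cell types, the flow first aligns the conditions within each type. The time before it mixes the types is limited by their separation and by how often a batch misses one.

## References

Aishwarya, G. and Li, D. The Kneser–Poulsen phenomena for entropy. *International Mathematics Research Notices*, 2025.

Balasubramanian, K. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

Boas, R. P. *Entire Functions*. Academic Press, 1954.

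Chen, H.-B., Chewi, S., and Niles-Weed, J. Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476, 2021.

Cheng, Y. Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 1995.

Deng, M., Li, H., Li, T., Du, Y., and He, K. Generative modeling via drifting. arXiv preprint, 2026.

Foster, A., Vezér, Á., Glastonbury, C. A., Creed, P., Abujudeh, S., and Sim, A. Contrastive mixture of posteriors for counterfactual inference, data integration and fairness. *ICML*, 2022. arXiv:2106.08161.

Geshkovski, B., Koubbi, H., Polyanskiy, Y., and Rigollet, P. Dynamic metastability in the self-attention model. arXiv preprint, 2024.

Gretton, A., Wenliang, L. K., Galashov, A., Thornton, J., De Bortoli, V., and Doucet, A. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118, 2026.

Haghverdi, L., Lun, A., Morgan, M. D., and Marioni, J. Batch effects in single-cell RNA-sequencing data are corrected by matching mutual nearest neighbors. *Nature Biotechnology*, 2018.

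Ingham, A. E. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 2009.

Lyu, S. Interpretation and generalization of score matching. *UAI*, 2009.

McCarter, C. Confounder-aware feature correction for single-cell batch integration. arXiv:2608.28849, 2026.

Tong, S., Garipov, T., Zhang, Y., Chang, S., and Jaakkola, T. Adversarial support alignment. *ICLR*, 2022.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

Wenliang, L. K. and Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. arXiv preprint, 2020.

Wu, Y., Winston, E., Kaushik, D., and Lipton, Z. Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*, 2019.

Xu, W., Fazel, M., and Du, S. S. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. arXiv:2407.00490, 2024.

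Zhao, H., Tachet des Combes, R., Zhang, K., and Gordon, G. On learning invariant representations for domain adaptation. *ICML*, 2019.

## A Basic properties of the penalty

Dividing all lengths by $\sigma$ leaves $\lambda$ and the time variable in (1) unchanged. We therefore take $\sigma=1$ in all the appendices.

Let $I,I'$ be disjoint non-empty sets of at most $B$ cells, and put $P=\frac1B\sum_{I}\phi_i$ and $Q=\frac1B\sum_{I'}\phi_i$. For vectors $\mathbf v_i$, write $\mathbf v_P(z)=\sum_I\phi_i(z)\mathbf v_i/\sum_I\phi_i(z)$, and define $\mathbf v_Q$ likewise. Then $\nabla\log(P/Q)=m_P-m_Q$.

**Lemma 8.** *For any vectors $\mathbf v_i$,*

$$\sum_i\Big\langle \mathbf v_i,\nabla_i\int P\log\frac PQ\Big\rangle=\int P\,\langle m_P-m_Q,\ \mathbf v_P-\mathbf v_Q\rangle. \tag{3}$$

*Proof.* Moving each $m_i$ with velocity $\mathbf v_i$ gives $\dot P=-\operatorname{div}(P\mathbf v_P)$ and $\dot Q=-\operatorname{div}(Q\mathbf v_Q)$. The left side of (3) equals $\int\dot P\log(P/Q)-\int\dot Q\,P/Q$. Integrate both terms by parts. There are no boundary terms, because $\mathbf v_P,\mathbf v_Q$ are bounded, $\log(P/Q)$ grows at most linearly, and $P$ has Gaussian tails. ∎

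The counts $B_c$ contribute only a constant to $\mathcal P$. Taking $\mathbf v_i=m_i-\bar a$ therefore gives

$$\sum_i\langle m_i-\bar a,\nabla_i\mathcal P\rangle=J. \tag{4}$$

**Lemma 9.** *With the same notation,*

$$\frac1B\sum_{i\in I}\min_{j\in I'}|m_i-m_j|^2\le2\int P\,|m_P-m_Q|^2+36\,\frac{|I|}B\log(2B).$$

*Proof.* Let $\xi\sim N(0,I_d)$ and $\Lambda=4\log(2B)$. For any collection of at most $B$ unit vectors $\mathbf e_j$, we have $\mathbb E\max_j\langle\xi,\mathbf e_j\rangle^2\le\Lambda$. This follows from Jensen's inequality and $\mathbb Ee^{\langle\xi,\mathbf e_j\rangle^2/4}=\sqrt2$.

Fix $i\in I$ and let $z=m_i+\xi$. For $j\in I'$, put $y_j=m_j-m_i$ and $r_j=\phi_j(z)/\sum_{l\in I'}\phi_l(z)$. Define

$$\bar y=\sum_jr_jy_j=m_Q(z)-m_i,\qquad E_i=\mathbb E\sum_jr_j|y_j|^2 .$$

The Jacobian of $\bar y$ in $z$ is the covariance of the $y_j$ under the weights $r_j$. Gaussian integration by parts and Cauchy–Schwarz give

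$$E_i-\mathbb E|\bar y|^2=\mathbb E\operatorname{div}\bar y=\mathbb E\sum_jr_j\langle\xi,y_j\rangle\le\sqrt{E_i\Lambda}\le\tfrac12(E_i+\Lambda).$$

Hence $\min_j|y_j|^2\le E_i\le2\,\mathbb E|m_Q(z)-m_i|^2+\Lambda$.

Now draw $i$ uniformly from $I$. Then $m_P(z)=\mathbb E[m_i\mid z]$, so

$$\mathbb E|m_Q-m_i|^2=\mathbb E|m_Q-m_P|^2+\mathbb E|m_P-m_i|^2 .$$

The last term is at most the squared error of the estimator $\hat m$ that returns the mean in $I$ nearest to $z$. Since $|\hat m-m_i|^2\le2\langle\xi,\hat m-m_i\rangle$, that error is at most $4\Lambda$. Multiplying by $|I|/B$ completes the proof. ∎

*Proof of Proposition 1.* Let $q_c$ be the latent density of condition $c$. Given the counts in a batch, the normalised batch mixture for condition $c$ has expectation $q_c$. Joint convexity of KL and Pinsker's inequality give $\mathcal P\ge2\,\mathrm{TV}(q_0,q_1)^2$.

Under condition $c$, the laws of the true and predicted types differ by at most $\mathrm{err}_c$ in total variation. Thus $\delta\le\mathrm{err}_0+\mathrm{TV}(q_0,q_1)+\mathrm{err}_1$, which proves the first claim. Comparison with the configuration $m_i\equiv\bar a$ shows that $\mathcal P\le\lambda V/2$ at a global minimiser. ∎

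*Proof of Proposition 2.* Let $W=\frac1{2n}\sum_i|m_i-\bar a|^2$, so that $W(0)=V/2$. By (4) and convexity of $W$,

$$\dot W\le-J-\lambda\,(W-W(0)). \tag{5}$$

Therefore $W\le V/2$ at all times, and $\int_0^TJ\le(1+\lambda T)V/2$. This gives the first bound.

All means stay within $\sqrt{nV}$ of $\bar a$. Corollary 1 of Chen et al. (2021) states that a mixture $q$ of unit Gaussians with means in a ball of radius $r$ has log-Sobolev constant at most $6(4r^2+1)e^{4r^2}$. That is,

$$\mathrm{KL}[p\|q]\le3(4r^2+1)e^{4r^2}\int p\,|\nabla\log(p/q)|^2 .$$

Hence $\mathcal P\le3(4nV+1)e^{4nV}J$, and the second bound follows from the first. ∎

## B An inequality for Gaussian mixtures

Let $\varphi$ be the standard normal density on $\mathbb R$. For a non-zero, finitely supported positive measure $\mu$, write $\mathbb E_\mu[\,\cdot\mid z]$ for expectation when $X$ has law proportional to $\varphi(z-x)\mu(dx)$.

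**Lemma 10.** *There is an absolute constant $C_0$ with the following property. Let $A\ge C_0$ and $0<\theta\le1/(C_0A\log^2A)$. Then for any two such measures $\mu,\nu$,*

$$\int(\varphi*\mu)\,\big(\mathbb E_\mu[X|z]-\mathbb E_\nu[X|z]\big)\big(\mathbb E_\mu[e^{\theta X}|z]-\mathbb E_\nu[e^{\theta X}|z]\big)\,dz\ \ge\ -Ce^{-A^2/C}\int e^{\theta x}\mu(dx).$$

*Proof.* We write $\varepsilon_A$ for any quantity of the form $Ce^{-A^2/C}$. Such quantities absorb polynomial factors in $A$. None of the constants $C$ below depends on $C_0$.

Scale $\mu$ so that $\int e^{\theta x}\mu(dx)=1$. Put

$$P=\varphi*\mu,\quad Q=\varphi*\nu,\quad u(z)=\mathbb E_\mu[X|z],\quad v(z)=\mathbb E_\nu[X|z],\quad f=u-v .$$

The functions $u,v$ are bounded and non-decreasing, with $P'/P=u-z$ and $Q'/Q=v-z$. Also $\mathbb E_\mu[e^{\theta X}|z]=\exp\int_z^{z+\theta}u$, and similarly for $\nu$. Define

$$w(z)=P(z)\,\mathbb E_\mu[e^{\theta X}|z],\qquad h(z)=\int_z^{z+\theta}f,\qquad b=h/\theta .$$

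The left side of the lemma is then

$$\mathcal I=\int w\,f\,(1-e^{-h}).$$

The integrand is non-negative wherever $f$ has the same sign as its local average $b$. We control their difference through

$$g=\max(f',0)\le u',\qquad \omega(z)=\int_z^{z+\theta}g .$$

Write $\hat f=\min(|f|,A)$ and $\hat b=\min(|b|,A)$, and let $\|\cdot\|_p$ be the norm of $L^p(w)$.

**Step 1: moments and shifts.** The function $w$ is the density of $X+\xi$, where $X\sim e^{\theta x}\mu(dx)$ and $\xi\sim N(0,1)$ are independent. For $F\ge0$,

$$\int w(z)F(z+s)\,dz=\mathbb E\big[F(X+\xi)\,e^{s\xi-s^2/2}\big].$$

For $|s|\le1/A$, this gives

$$\|F(\cdot+s)\|_p\le C\|F\|_{2p},\qquad \|F(\cdot+s)\|_2\le2\|F\|_2+\varepsilon_A\|F\|_4. \tag{6}$$

The first bound is Cauchy–Schwarz. For the second, use $e^{s\xi}\le e$ on $\{|\xi|\le A\}$ and Cauchy–Schwarz on the complement.

Let $\rho=|w'/w|$. We have

$$\frac{w'(z)}{w(z)}=u(z+\theta)-z=-\mathbb E[\xi\mid X+\xi=z],\qquad u'(z+\theta)=\operatorname{Var}(\xi\mid X+\xi=z).$$

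Moreover, $\omega(z)\le u(z+\theta)-u(z)\le\rho(z)+\rho(z-\theta)+\theta$. Conditional Jensen, Hölder's inequality and (6) now give

$$\|g\|_4+\|\omega\|_4+\|e^{2(\omega+\rho)}\|_2\le C. \tag{7}$$

**Step 2: good points.** Call $z$ *good* if $w(z+3A)$ and $w(z-3A)$ are both at most $e^{A^2}w(z)$. Since $w$ integrates to one, the remaining points have $w$-measure at most $2e^{-A^2}$.

At a good point, consider the convex function

$$\Gamma(s)=\log\frac{w(z+s)}{w(z)}+\frac{s^2}2=\log\mathbb E\big[e^{s(X-z)}\mid X+\xi=z\big].$$

It satisfies $\Gamma(0)=0$ and $\Gamma(\pm3A)\le\frac{11}2A^2$. Convexity gives $|\Gamma|\le\frac{11}2A^2$ on $[-3A,3A]$, and hence $|\Gamma'|\le11A$ on $[-2A,2A]$. The inequality $y^2\le2A^2\cosh(y/A)$ then gives $\Gamma''\le2e^{11}A^2$ on $[-1,1]$. Since $\Gamma'(s)=u(z+s+\theta)-z$, we obtain

$$\begin{gathered}|u(z+s)-z|\le11A\ \text{ and }\ w(z+s)\ge e^{-13A|s|}w(z)\quad\text{for }|s|\le2A-1,\\ \rho(z)\le11A,\qquad u'\le CA^2\ \text{ on }[z,z+\theta].\end{gathered} \tag{8}$$

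**Step 3: a one-sided Bernstein inequality.** We show that

$$\|g\|_2\le CA\log^2\!A\ \|\hat f\|_2+\varepsilon_A. \tag{9}$$

Put $\alpha=50eA$, $L=\lceil100A^2\rceil$ and $K=4\alpha(1+\log L)$, so that $K\le CA\log A$. The function

$$G(\zeta)=\prod_{l=1}^L\frac{\sin(\alpha\zeta/l)}{\alpha\zeta/l}$$

is entire and even, with $G(0)=1$. We use the bound $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$. At $\zeta=s+iy$, each factor with $l\le50A|s|$ gains at least $1/e$. Hence

$$|G(s+iy)|\le e^{1-50A|s|+K|y|/4}\qquad\text{for }|s|\le2A. \tag{10}$$

Let $s_k=(k+\frac12)\pi/K$ for $0\le k\le k_*=\lfloor AK/\pi\rfloor$. All these nodes are at most $2A-1$. We claim that at every good point

$$g(z)\le\frac{CK^2}A\Big[\hat f(z)+\sum_{k=0}^{k_*}\sum_\pm\frac{e^{-23As_k}}{(k+1)^2}\,\hat f(z\pm s_k)\Big]+Ce^{-A^2}. \tag{11}$$

To prove this, move the origin to $z$ and rescale $P,Q$ so that $P(0)=Q(0)=1$. If $|f|>A$ at one of $0,\pm s_0,\pm s_1$, then the bracket is at least $A/C$, and (11) follows from $g(0)\le u'(0)\le CA^2$.

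Otherwise, for each sign let $j_\pm\in[1,k_*]$ be the largest index such that $|f(\pm s_k)|\le A$ for all $k\le j_\pm$. By (8), $|v|\le12A$ at both ends of $[-s_{j_-},s_{j_+}]$. Since $v$ is monotone, this bound holds on the whole interval. On that interval we therefore have

$$P(s)\le e^{13A|s|},\qquad Q(s)\le e^{14A|s|}.$$

Consider the entire function $N=P'Q-PQ'$, which equals $fPQ$ on the real line. Let $\mathcal R$ be the rectangle $-\pi j_-/K\le s\le\pi j_+/K$, $|y|\le A$. We have $|P(s+iy)|\le P(s)e^{y^2/2}$, and likewise for $Q$. Cauchy's estimate on discs of radius $\pi/(2K)$ gives $|N|\le CKe^{27A|s|+y^2}$ on $\mathcal R$. Using (10) and $y^2\le K|y|/4$, we get

$$|NG|\le CKe^{-23A|s|+K|y|/2}\qquad\text{on }\mathcal R .$$

Integrate $N(\zeta)G(\zeta)/(\zeta^2\cos K\zeta)$ around $\partial\mathcal R$, on which $|\cos K\zeta|\ge\frac14e^{K|y|}$. The contributions are as follows.

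- The residue at $0$ is $N'(0)$, because $G(\zeta)/\cos K\zeta$ is even.
- The other poles are at $\pm s_k$ with $k<j_\pm$. Their residues have modulus $|NG|/(Ks_k^2)\le CK(k+1)^{-2}e^{-23As_k}\hat f(\pm s_k)$.
- The horizontal sides contribute at most $CKe^{-KA/2}\le Ce^{-A^2}$.
- A vertical side with index $j=j_\pm$ contributes at most $CK^2j^{-2}e^{-23A\pi j/K}$. If $j=k_*$, this is at most $Ce^{-A^2}$. Otherwise $\hat f(\pm s_{j+1})=A$, and the contribution is bounded by the term $k=j+1$ on the right of (11).

Thus $|N'(0)|$ is bounded by the right side of (11). Finally, $f'(0)=N'(0)-f(0)(u(0)+v(0))$, where $|u(0)+v(0)|\le23A$ and $|f(0)|=\hat f(0)$. This proves (11).

By (8), $\sqrt{w(z)}\,e^{-23As_k}\le\sqrt{w(z\pm s_k)}$ at good points. Minkowski's inequality applied to (11) therefore bounds the norm of $g$ on the good set by $C(K^2/A)\|\hat f\|_2+\varepsilon_A$. On the complement it is at most $\varepsilon_A$, by (7). This proves (9).

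**Step 4: comparing $f$ with $b$.** For $0\le s\le\theta$, both $f(z+s)-f(z)$ and $f(z+\theta)-f(z+s)$ are at most $\omega(z)$. Averaging over $s$ gives

$$f(z)\ge b(z)-\omega(z),\qquad f(z+\theta)\le b(z)+\omega(z). \tag{12}$$

It follows that $\hat f(z)\le(\hat b+\omega)(z)+(\hat b+\omega)(z-\theta)$. By (6) and (7),

$$\|\hat f\|_2\le3\|\hat b\|_2+3\|\omega\|_2+\varepsilon_A,\qquad \|\omega\|_2\le2\theta\|g\|_2+\varepsilon_A .$$

Together with (9), these give $\|\omega\|_2\le(C/C_0)(\|\hat b\|_2+\|\omega\|_2)+\varepsilon_A$. For $C_0$ large enough,

$$\|\omega\|_2\le\tfrac1{20}\|\hat b\|_2+\varepsilon_A. \tag{13}$$

**Step 5: the sign of $\mathcal I$.** Let $\psi(x)=(e^{-x}-1+x)\mathbf 1_{x<0}$. This function is continuously differentiable, and $0\le\psi(x)\le|1-e^{-x}|\min(1,|x|)$. Since $h'(z)=f(z+\theta)-f(z)$ and $h$ is bounded, integration by parts gives

$$\int_{h<0}w\,f\,(1-e^{-h})=\int_{h<0}w\,f(\cdot+\theta)\,(1-e^{-h})+\int w'\,\psi(h).$$

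Use the first inequality of (12) where $h\ge0$, and the second where $h<0$. We obtain

$$\mathcal I\ge\int wY,\qquad Y=|1-e^{-h}|\,\big(|b|-\omega-\rho\min(1,|h|)\big).$$

If $Y<0$, then $|h|\le|b|\le\omega+\rho$. Thus $Y\ge-e^{2(\omega+\rho)}$ everywhere. By (7), the points that are not good contribute at least $-\varepsilon_A$.

At a good point, (8) and $\theta A\le1/C_0$ give $\rho|h|\le|b|/4$ and $\omega\le A/4$. There are two cases.

- If $|b|\le A$, then $|h|\le1$ and $|h|/2\le|1-e^{-h}|\le2|h|$. Hence $Y\ge\theta(\frac38b^2-2|b|\omega)$.
- If $|b|>A$, then $|1-e^{-h}|\ge\theta A/2$. Hence $Y\ge\theta A^2/4$.

In both cases $Y\ge\theta(\frac14\hat b^2-2\hat b\omega)\ge\theta(\frac18\hat b^2-8\omega^2)$. Using $\hat b\le A$ off the good set, and then (13), we conclude that

$$\mathcal I\ \ge\ \theta\big(\tfrac18\|\hat b\|_2^2-8\|\omega\|_2^2\big)-\varepsilon_A\ \ge\ \theta\big(\tfrac18-\tfrac1{25}\big)\|\hat b\|_2^2-\varepsilon_A\ \ge\ -\varepsilon_A .\qquad∎$$

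## C The maximum principle

We prove a version of Theorem 3 that allows a small perturbation. Let $\mathcal T$ be the set of all cells and $\mathcal F=\mathcal P$, or let $\mathcal T$ be a single type and $\mathcal F=\mathcal P^\circ$.

**Lemma 11.** *Suppose that for $i\in\mathcal T$, on an interval $[0,t_1]$ with $t_1\le T$,*

$$\dot m_i=-n\nabla_i\mathcal F-\lambda(m_i-a_i)+\eta_i(t),\qquad m_i(0)=a_i,\qquad |\eta_i|\le\frac1{4(\tau+16)} .$$

*Then on this interval every $m_i$ with $i\in\mathcal T$ is within $C\ell(\tau)\log n$ of $\operatorname{conv}\{a_j:j\in\mathcal T\}$.*

*Proof.* In Lemma 10, take $A$ to be a large constant multiple of $\sqrt{\log(\tau+16)}$, so that $Ce^{-A^2/C}\le1/(4(\tau+16))$. Take $\theta=1/(C_0A\log^2A)$. Then $1\le1/\theta\le C\ell(\tau)$.

Fix a unit vector $\mathbf e$. For $i\in\mathcal T$ put $x_i=\langle\mathbf e,m_i\rangle$ and $\mathbf v_i=e^{\theta x_i}\mathbf e$, and define

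$$M=\frac1n\sum_{i\in\mathcal T}e^{\theta x_i}.$$

Every term $\int P\log(P/Q)$ of $\mathcal F$ that involves $\mathcal T$ involves only cells of $\mathcal T$. Apply (3) to such a term. On each line parallel to $\mathbf e$, the functions $P$ and $Q$ are one-dimensional Gaussian mixtures with atoms $x_i$, and the integral of the right side of (3) over that line is the one in Lemma 10. Integrating over the lines bounds (3) below by

$$-\frac1{4(\tau+16)}\cdot\frac1B\sum_{i\in I}e^{\theta x_i}.$$

A cell belongs to at most one set $I$ in each batch, and it lies in the batch with probability $B/n$. Therefore

$$\sum_{i\in\mathcal T}\langle\mathbf v_i,\nabla_i\mathcal F\rangle\ge-\frac M{4(\tau+16)} .$$

Put $\varepsilon=1/(2(\tau+16))$. We have $\dot M=\frac\theta n\sum_i\langle\mathbf v_i,\dot m_i\rangle$. The last display, the bound on $\eta_i$ and convexity of $M$ give

$$\dot M\le\varepsilon M-\lambda\,(M-M(0)).$$

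By Grönwall's inequality,

$$M(t)-M(0)\le\varepsilon M(0)\int_0^te^{(\varepsilon-\lambda)s}\,ds .$$

Either $t\le\tau$, so that $\varepsilon t\le\frac12$, or $\lambda=1/\tau\ge2\varepsilon$. In both cases $M(t)\le2M(0)$. Hence

$$\langle\mathbf e,m_i(t)\rangle\le\max_{j\in\mathcal T}\langle\mathbf e,a_j\rangle+\theta^{-1}\log(2n).$$

This holds for every unit vector $\mathbf e$, which proves the lemma. ∎

Theorem 3 is the case $\mathcal F=\mathcal P$ and $\eta_i=0$.

## D Alignment within cell types

Call a configuration *sorted* if every cell of type $k$ is within $\Delta/8$ of $H_k$. In a sorted configuration, distances within a type are at most $5\Delta/4$, and distances between types are at least $7\Delta/4$.

**Lemma 12.** *Suppose Assumption 4 holds and $\Delta\ge1$. In a sorted configuration, for every $i$,*

$$|\nabla_i\mathcal P-\nabla_i\mathcal P^\circ|\le C\sqrt n\,e^{-\Delta^2/C}+4\kappa D .$$

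*Proof.* Up to a constant, the penalty for a fixed batch is

$$\frac1B\sum_{i\in S}\mathbb E_\xi\Big[\log\sum_{j\in S,\,c_j=c_i}\phi_j(m_i+\xi)-\log\sum_{j\in S,\,c_j\ne c_i}\phi_j(m_i+\xi)\Big].$$

Let $r_{ij}(\xi)$ be the share of term $j$ in the inner sum that contains it. Put $F_{ij}=\mathbb E[r_{ij}\,(m_i+\xi-m_j)]$. The gradient with respect to any one mean is $1/B$ times a signed sum of at most $2B$ of these vectors.

For any scalar random variable $Y$ we have $|\mathbb E[Y\xi]|\le(\mathbb EY^2)^{1/2}$, and so

$$\big|\mathbb E[Y(m_i+\xi-m_j)]\big|\le(|m_i-m_j|+1)\,(\mathbb EY^2)^{1/2}. \tag{14}$$

Thus $|F_{ij}|\le2D$, and incomplete batches contribute at most $4\kappa D$.

For a complete batch, the oracle gradient has the same form. Its shares $r^\circ_{ij}$ are computed within the type of $i$, and are zero for other types. Write $F^\circ_{ij}$ for the corresponding vectors.

Suppose $j$ and $i$ have different types. The inner sum containing $j$ also contains a cell $j'$ of the same type as $i$. In the first sum we take $j'=i$, and in the second we use completeness. Put $y=|m_i-m_j|$ and $y'=|m_i-m_{j'}|\le5y/7$. For $p\in[0,1]$,

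$$\mathbb Er_{ij}\le\mathbb E\Big(\frac{\phi_j(m_i+\xi)}{\phi_{j'}(m_i+\xi)}\Big)^p\le\exp\Big(-\frac{p(y^2-y'^2)}2+\frac{p^2(y+y')^2}2\Big).$$

Choosing $p=(y-y')/(2(y+y'))$ gives

$$\mathbb Er_{ij}^2\le\mathbb Er_{ij}\le e^{-(y-y')^2/8}\le e^{-y^2/98}\le e^{-\Delta^2/32}.$$

If $j$ and $i$ have the same type, then $|r_{ij}-r_{ij}^\circ|$ is at most the total share of the other types. Hence $\mathbb E(r_{ij}-r_{ij}^\circ)^2\le ne^{-\Delta^2/32}$.

In both cases, (14) gives $|F_{ij}-F^\circ_{ij}|\le C\sqrt n\,e^{-\Delta^2/C}$. For different types, the factor $y+1$ is absorbed by $e^{-y^2/196}$. ∎

*Proof of Theorem 5.* By Lemma 12 and (2), every sorted configuration satisfies

$$n\,|\nabla_i\mathcal P-\nabla_i\mathcal P^\circ|\le\frac1{4(\tau+16)}. \tag{15}$$

Suppose some cell first reaches distance $\Delta/8$ from its hull at a time $t_1\le T$. By (15), Lemma 11 applies on $[0,t_1]$ to each type, with $\mathcal F=\mathcal P^\circ$. It bounds that distance by $C\ell(\tau)\log n$. This is at most $\Delta/16$ when the constant in (2) is large enough, a contradiction. The configuration is therefore sorted throughout $[0,T]$.

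The claim about nearest neighbours follows from $5\Delta/4<7\Delta/4$. To predict the type from $z$, return the type of the nearest mean. A union bound gives error at most $ne^{-(7\Delta/4)^2/8}\le ne^{-\Delta^2/3}$. This proves (a).

For (b), let $o_i$ be the average of the $a_j$ over the type of $i$, and put $W^\circ=\frac1{2n}\sum_i|m_i-o_i|^2$. Then $W^\circ(0)\le\Delta^2/4$ and $|m_i-o_i|\le9\Delta/8$. Lemma 8 gives $\sum_i\langle m_i-o_i,\nabla_i\mathcal P^\circ\rangle=J^\circ$. Arguing as in (5) and using (15),

$$\dot W^\circ\le-J^\circ+\frac{\lambda\Delta^2}4+\frac{9\Delta}{32\,\tau}.$$

Integrating, and using $\max(1/T,\lambda)=1/\tau$ and $\Delta\ge1$, gives the bound on $J^\circ$.

Finally, write $\mathrm{NN}$ as the expectation of its average over the cells of a batch. In a complete batch, apply Lemma 9 to each pair $P_{c,k},Q_{c,k}$. In an incomplete batch, bound each nearest-neighbour distance in the full dataset by $5\Delta/4$. This yields

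$$\mathrm{NN}\le2J^\circ+36\log(2B)+\tfrac{25}{16}\kappa\Delta^2 .$$

The last term is at most $\Delta^2/\tau$ by (2), which completes the proof. ∎

*Proof of Corollary 6.* We have $\kappa=0$ and $\tau\le1/\lambda$. For large $R$, the lower bound on $\lambda$ gives $\log(\tau+16)\le2R^2/(C\log^4R)$, and hence $\ell(\tau)\le4\sqrt{2/C}\,R$. With $C$ large enough, (2) holds for every $T$. The upper bound on $\lambda$ and Proposition 1 give the claim about global minimisers. ∎

*Proof of Proposition 7.* (i) Here $\delta=1/2$ and $nV=8\Delta^2$. Conclusion (a) gives $\mathrm{err}_0+\mathrm{err}_1\le1/4$, so $\mathcal P\ge1/8$ on $[0,T]$ by Proposition 1. Proposition 2 then gives $\tau\le Ce^{40\Delta^2}$.

(ii) In a sorted configuration, an incomplete batch contains a cell whose distance from every cell of another condition in that batch is at least $7\Delta/4$. Apply Lemma 9 to each pair $P_c,Q_c$ and sum over $c$. For such a batch,

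$$2\sum_c\int P_c\Big|\nabla\log\frac{P_c}{Q_c}\Big|^2\ \ge\ \frac{49\Delta^2}{16B}-36\log(2B)\ \ge\ \frac{2\Delta^2}B .$$

Thus $J\ge\kappa\Delta^2/B$ on $[0,T]$, and Proposition 2 gives $\kappa\Delta^2/B\le V/\tau$. ∎
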